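# Separable preconditioners lift one-third data scaling to one-half, and no further, in balanced single-sample softmax training

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax layer trained online on hard teacher labels has been reported to reach loss $D^{-1/3}$ from $D$ samples, independently of the preconditioner. We determine how far preconditioning can improve this exponent. We treat the exact discrete dynamics in fixed dimension, with spherical inputs, a non-degenerate teacher with at least three classes, one sample per step, no momentum, and a preconditioner chosen before its sample is drawn. A run is *balanced* if the ratio of its loss to its radial loss has a bounded time-averaged third moment. A preconditioner is *separable* if it is a sum of Kronecker products of positive semidefinite factors, which includes the diagonal, Shampoo and SOAP forms. No balanced run with separable preconditioners has expected loss below order $D^{-1/2}$, even if it knows the teacher. If the preconditioners stay within $\varepsilon$ of a fixed positive definite shape, the bound becomes $1/(D^{1/3}+\sqrt{\varepsilon D})$. A diagonal preconditioner that rectifies gradient noise attains both bounds up to logarithms, and reaches exponent $1/2$ while staying within a factor $1+o(1)$ of constant-rate SGD. A blockwise full-matrix second moment raised to the power $-a$, with $0\le a<1$, gives balanced constant-rate runs with exponent $1/(3-2a)$, approaching the statistical limit $1$. Without any balance assumption, Kronecker preconditioners have expected cumulative loss $\Omega(\sqrt D)$, as do diagonal ones under a further mild condition on the teacher. Full matrices achieve $O(D^{\delta})$ for every $\delta>0$.

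## 1 Introduction

Scaling laws describe what additional data buys, so it matters whether their exponents belong to the task or to the training algorithm. One proposed source of such laws is a softmax learning a peaked distribution. Only samples near a decision boundary then carry gradient, and the loss decays with exponent $1/3$ (Liu et al., 2026; Kühn et al., 2026).

Lee et al. (2026) extend this account to adaptive optimizers. They divide the loss into a radial and a tangential channel, and model the preconditioner as a fixed shape times powers of the weight norm and the batch size. Their calculation gives a sum rule for the two channel exponents and a tuned loss of order $D^{-1/3}$, at which the two channels are comparable. They expect this scaling form to be generic, and suggest without proof that an escape would need anisotropy that scales inhomogeneously with the norm. The faster rates they discuss come from changing the data or from annealing an unbounded learning rate. This leaves the preconditioner itself to be examined.

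> **Question:** With the task fixed and the two channels comparable, how far can a preconditioner raise the data exponent?

The answer has three levels. The exponent $1/3$ is a true barrier for preconditioners of fixed shape, but it survives relative perturbations only up to size about $D^{-1/3}$. Larger perturbations can turn gradient noise into norm growth. That mechanism stops at $1/2$, which is a barrier for all separable preconditioners. Full matrices pass it.

> **Contributions** (in the model of Section 2)
>
> - **A sharp robustness law.** Among balanced runs with separable preconditioners within relative distance $\varepsilon$ of a scalar, the best loss is $1/(D^{1/3}+\sqrt{\varepsilon D})$ up to logarithms.
> - **A one-half barrier.** No balanced run with separable preconditioners exceeds exponent $1/2$. For Kronecker and diagonal preconditioners, a version for cumulative loss needs no balance assumption.
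> - **Exponents up to one.** Full-matrix preconditioning with power $a<1$ attains exponent $1/(3-2a)$ at a constant learning rate.

Section 2 defines the model, and Section 3 states the results and explains their mechanisms. Sections 4 and 5 cover earlier work and limitations. All proofs are in the appendices.

## 2 Toy model

We use the teacher–student model of Lee et al. (2026), with $n\ge3$ classes and input dimension $m\ge3$. Inputs $x$ are uniform on the unit sphere; another radius only rescales the weights. Since a common shift of the logits has no effect, weights live in the space $\mathcal H$ of $n\times m$ matrices whose rows sum to zero. We write $\Pi$ for the projection onto $\mathcal H$, $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $\odot$ for the entrywise product.

The teacher $T\in\mathcal H$ has $|T|=1$ and assigns the label $y=\arg\max_i(Tx)_i$. We assume throughout that it is non-degenerate in the following sense.

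**Assumption T.** The rows of $T$ are distinct vertices of their convex hull, and every two-dimensional face of this polytope is a triangle.

For a teacher obtained by centering and normalizing i.i.d. entries with a density, this holds almost surely on the event that every class occurs. It implies $\operatorname{rank}T\ge2$.

A student $W$ outputs $q=\mathrm{Softmax}(Wx)$. Its loss, radial loss and per-sample gradient are
$$L(W)=\mathbb E[-\log q_y],\qquad L_r(W)=L(|W|\,T),\qquad g=(q-e_y)x^\top .$$
The tangential loss is $L-L_r$. Training starts at $W_0=0$ and uses one fresh sample per step:
$$W_{t+1}=W_t-A_tg_t .\tag{1}$$
The preconditioner $A_t$ includes the learning rate. It is a positive semidefinite operator on $\mathcal H$, fixed before sample $t$ is drawn. An operator $A$ on all $n\times m$ matrices, such as a diagonal one, acts through $\Pi A\Pi$.

In the lower bounds, $A_t$ may depend on the whole past, on $D$, on private randomness and on $T$. To make expectations finite we take each $A_t$ to be a bounded random operator, with no uniform bound required.

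Call $A$ **separable** if
$$Ag=\sum_kP_k\,g\,Q_k\qquad\text{with } P_k\succeq0,\ Q_k\succeq0,$$
and **Kronecker** if one term suffices. Separable operators include diagonal ones, per-class blocks, the Kronecker forms of K-FAC and Shampoo, and the rotated diagonal form of SOAP.

We measure the balance of the two channels by
$$S=\sum_{t=0}^{D}\mathbb E\left[\left(\frac{L(W_t)}{L_r(W_t)}\right)^{3}\right].$$

> **Concept: Balanced runs.** A family of runs, one for each budget $D$, is *balanced* if $S=O(D)$. This formalizes the regime of a bounded channel ratio in which Lee et al. locate the tuned optimum.

Constants $c,C>0$ may depend on the teacher and on parameters declared fixed, but never on $D$ or $\varepsilon$. We put $\lambda=\log D$ and take $D$ large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(D^{-k})$ for every $k$.

## 3 Results

We begin with the limits of separable preconditioning.

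**Theorem 1 (two barriers).** Suppose every $A_t$ is separable.

(a) $\mathbb E L(W_D)\ge c/\sqrt S$.

(b) Fix a positive definite operator $\bar A$ on $\mathcal H$ and a constant $C_0$, and let $0\le\varepsilon\le1$. Suppose that whenever $A_t\neq0$,
$$\left\|\frac{A_t}{\|A_t\|}-\bar A\right\|\le\varepsilon+\frac{C_0}{1+|W_t|}.$$
Then
$$\mathbb E L(W_D)\ge\frac{c}{S^{1/3}+\sqrt{\varepsilon S}} .$$

The scale $\|A_t\|$ is unrestricted in both parts, and so is the condition number in (a). For balanced runs, part (b) with $\varepsilon=0$ proves the one-third barrier for any fixed shape, with arbitrary adaptive learning rates and finite-norm corrections.

The intuition is as follows. At norm $\beta$, a fraction $1/\beta$ of the samples lies in the boundary layer. Such a sample has a tangential gradient of order $1$ and a radial gradient of order $1/\beta$. Balance limits tangential steps to order $1$. With a fixed shape, the net radial gain per boundary sample is then $1/\beta$, so $\dot\beta\lesssim\beta^{-2}$.

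A separable operator cannot amplify the radial direction without also amplifying a tangential one, because the teacher has rank at least two. Its radial gain per boundary sample is therefore at most of order $1$, so $\dot\beta\lesssim\beta^{-1}$. Attaining this second bound requires converting a fixed share of each noisy tangential step into norm growth. The next rule does so, up to logarithms, without knowing the teacher.

**The ratchet.** Let $0\le\varepsilon\le1/\lambda$ and $\eta=\lambda^{-2}$. Keep two matrices $M,U$, both initially zero. At each step:

1. Update $W\leftarrow W-\eta\,\Pi\big[g+\tfrac{\varepsilon}{\lambda}\,U\odot M\odot g\big]$.
2. Update $M\leftarrow M+\eta g$.
3. If $|M|\ge\lambda$, reset $M\leftarrow0$ and $U\leftarrow W/(1+|W|)$.

This is (1) with a diagonal preconditioner whose entries all lie in $[\eta(1-\varepsilon),\eta(1+\varepsilon)]$.

**Theorem 2 (both barriers are attained).** The ratchet is balanced, and w.o.p.
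$$L(W_t)\le\frac{C\lambda^{5/2}}{t^{1/3}+\sqrt{\varepsilon t}}\qquad\text{for all }1\le t\le D .$$
The same bound holds for $\mathbb EL(W_t)$.

The mechanism is summation by parts. Between resets, twice the sum of $M\odot\eta g$ equals a boundary term minus $\eta^2\sum g\odot g$. Squared gradient noise therefore pushes the student along $U$, which is close to the teacher.

With $\varepsilon=D^{-\gamma}$ and $\gamma>0$, Theorems 1 and 2 give the exact optimal exponent $\max\{1/3,(1-\gamma)/2\}$. With $\varepsilon=1/\lambda$, both channels are $O(\lambda^3t^{-1/2})$ along the whole run. The radial and tangential exponents are then both at least $1/2$. The sum rule $2\alpha_r+\alpha_t=1$ of Lee et al. thus fails for a preconditioner that is asymptotically a constant scalar.

> **Result 1: The robustness of one-third.** In balanced runs, the one-third exponent withstands relative changes of the preconditioner up to $D^{-1/3}$, and no polynomially larger ones. The best separable exponent is $1/2$.

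Runs that anneal from a very large learning rate need not be balanced. For the two most common structures, the barrier survives such runs once the loss paid along the way is counted. Let
$$\Lambda=\sum_{t=0}^D\mathbb EL(W_t).$$

**Theorem 3 (no balance assumption).** If every $A_t$ is Kronecker, then
$$\mathbb EL(W_D)\ge c/\Lambda\qquad\text{and}\qquad\Lambda\ge c\sqrt D .$$
The same holds when each $A_t$ is Kronecker or diagonal, provided no row of $T$ contains a largest or smallest entry of every column.

For an i.i.d. teacher, the extra condition fails with probability at most $n(2/n)^m$. The ratchet with $\varepsilon=1/\lambda$ has $\Lambda=O(\lambda^3\sqrt D)$, so the cumulative bound is tight up to logarithms for diagonal preconditioners.

To pass $1/2$, an optimizer must single out the radial direction. The full gradient second moment does this, since it has size $\beta^{-1}$ tangentially and $\beta^{-3}$ radially.

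**Full-matrix power preconditioning.** Fix $0\le a<1$ and divide training into blocks. Within a block use $A=\eta V^{-a}$, starting with $V=I$. At the end of each block, replace $V$ by $D^{-6}I$ plus the average of $g_t\otimes g_t$ over the second half of that block. The case $a=1/2$ is a blockwise full-matrix RMSProp.

**Theorem 4 (exponents up to one).** Both of the following runs are balanced.

(a) Fix $\delta>0$. Use $\lceil\lambda\rceil$ blocks of equal length, up to rounding, and a constant rate with $D^{\delta-1}\le\eta\le\lambda^{-3}D^{-a/(3-2a)}$. Then w.o.p.
$$L(W_D)\asymp(\eta D)^{-1/(3-3a)} .$$
At the largest of these rates, $L(W_D)\asymp\lambda^{1/(1-a)}D^{-1/(3-2a)}$.

(b) In a block that starts with $1+|W|=b_0$, use rate $\lambda^{-2}b_0^{-a}$ and length $\lceil\lambda^4b_0^{3-2a}\rceil$. Then w.o.p.
$$L(W_t)\le C(\lambda^4/t)^{1/(3-2a)}\qquad\text{for all }1\le t\le D .$$
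Moreover $\Lambda\le C\lambda^4D^{(2-2a)/(3-2a)}$.

For $a>1/2$, part (a) beats every balanced separable run by a power of $D$. Part (b) likewise beats the cumulative loss of every run covered by Theorem 3.

No algorithm can exceed exponent $1$ uniformly over teachers, by a standard two-point argument. Rotate the input space slightly to obtain a teacher whose labels differ from those of $T$ with probability $1/(2D)$. With probability at least $1/2$, the two teachers produce identical training sets. The two losses of any student sum to at least $(\log4)/(2D)$. One of the two expected losses is therefore at least $(\log 4)/(8D)$.

> **Result 2: Structure sets the exponent.** For balanced runs on the same task, the best exponent is $1/3$ with a fixed separable shape and $1/2$ with arbitrary separable preconditioners. With full matrices it comes arbitrarily close to $1$.

## 4 Related work

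Liu et al. (2026) derive the one-third law for an aligned student under gradient flow. Kühn et al. (2026) analyze online SGD in the thermodynamic limit, identify the boundary layer, and compute how the loss depends on norm and residual variance. Their power-law schedules improve the *classification error* exponent toward $1/2$ while slowing the cross-entropy, a different effect from our one-half law. We take the boundary-layer picture from these works. The channel decomposition and the power family $V^{-a}$ come from Lee et al. (2026), who study its diagonal version. Theorem 4 realizes the anisotropic escape that they anticipate, while Theorem 2 shows that an optimizer with memory needs almost no anisotropy.

Rates faster than $1/3$ are known for other algorithms or criteria. The perceptron's classification error can decay as $1/D$ under a suitable schedule (Barkai et al., 1994), and improper prediction gives logarithmic regret for logistic loss (Foster et al., 2018). Full-matrix preconditioning is also classical (Amari, 1998; Cesa-Bianchi et al., 2005; Duchi et al., 2011). What is new in Theorem 4 is the last-iterate cross-entropy exponent as a function of the power $a$.

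Structured preconditioners are designed as affordable substitutes for full ones (Martens and Grosse, 2015; Gupta et al., 2018; Vyas et al., 2025). Earlier separations between preconditioner classes use constructed loss sequences (Streeter and McMahan, 2010; Duchi et al., 2011). Ramani and Jain (2026) study optimizer-dependent exponents arising from power-law spectra. Our separations occur for i.i.d. isotropic data in fixed dimension, and the lower bounds apply to whole classes of adaptive rules.

Several tools are borrowed. Separability is the notion from quantum information (Werner, 1989), and Lemma 6 uses the standard bound on the overlap of a product state with an entangled one. Rectification of noise is the principle behind Brownian ratchets (Reimann, 2002). The rigidity step in Appendix A is the classical indecomposability argument for polytopes with triangular faces (see Shephard, 1963). Appendix C follows Freedman (1975) and Hajek (1982).

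## 5 Discussion

In this model, a preconditioner can change the exponent of the loss per sample as well as its prefactor. This is consistent with the measurements of Lee et al., whose optimizers include neither of our constructions. It does show that their universality cannot follow from the size of the preconditioner alone. Small correlations between its shape and the student's misalignment also matter.

The results have several limits. They concern batch size one, and exclude momentum, weight decay, and preconditioners that depend on the current sample. They therefore cover the matrix structures of Adam, Shampoo and SOAP, but not their standard implementations. The constants depend on the teacher and the dimension, and the logarithmic factors could hide the ratchet's advantage at practical budgets. Theorem 4 identifies the loss in a stated range of learning rates and does not optimize over all rates. We have not extended Theorem 3 to every separable preconditioner.

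The lower bounds rest on one obstruction: a separable operator cannot isolate a matrix direction of rank greater than one. Whether the same obstruction limits structured optimizers in deep networks is open.

## References

- Amari (1998). Natural gradient works efficiently in learning. *Neural Computation*.
- Barkai, Seung and Sompolinsky (1994). On-line learning of dichotomies. *NIPS*.
- Cesa-Bianchi, Conconi and Gentile (2005). A second-order perceptron algorithm. *SIAM J. Comput.*
- Duchi, Hazan and Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Foster, Kale, Luo, Mohri and Sridharan (2018). Logistic regression: the importance of being improper. *COLT*.
- Freedman (1975). On tail probabilities for martingales. *Ann. Probab.*
- Gupta, Koren and Singer (2018). Shampoo: preconditioned stochastic tensor optimization. *ICML*.
- Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*
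- Kühn, Thelge and Rosenow (2026). A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
- Lee, Basil, Liu and Gore (2026). Optimizer-dependent training dynamics converge to the same one-third optimal data scaling. arXiv:2609.37745.
- Liu, Liu, Pehlevan and Gore (2026). Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685.
- Martens and Grosse (2015). Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*.
- Ramani and Jain (2026). On the optimizer dependence of neural scaling laws. arXiv:2605.29387.
- Reimann (2002). Brownian motors: noisy transport far from equilibrium. *Physics Reports*.
- Shephard (1963). Decomposable convex polyhedra. *Mathematika*.
- Streeter and McMahan (2010). Less regret via online conditioning. arXiv:1002.4862.
- Vyas et al. (2025). SOAP: improving and stabilizing Shampoo using Adam. *ICLR*.
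- Werner (1989). Quantum states with Einstein–Podolsky–Rosen correlations admitting a hidden-variable model. *Phys. Rev. A*.

## Appendix A. Coordinates and boundary localization

### A.1 Coordinates

Let $P_\parallel$ and $P_\perp$ project onto $\mathbb RT$ and its orthogonal complement in $\mathcal H$, and write $V_\perp=P_\perp V$. Define
$$\omega=\langle T,W\rangle,\quad r=|W_\perp|,\quad b=1+|W|,\quad\rho=1+r+\omega_-,\quad\theta=\rho/b,$$
where $\omega_\pm=\max(\pm\omega,0)$. Then $b\le\rho+\omega_+$ and $1/b\le\theta\le2$.

Let $d_j=\max_i(Tx)_i-(Tx)_j$ be the teacher's logit gaps. The radial part of the negative gradient is
$$h=-\langle T,g\rangle=\sum_jq_jd_j\ge0 .$$
Also $1-q_y\le|g|\le\sqrt2(1-q_y)$. Along a run, $\Delta$ denotes a one-step increment and $\mathbb E_t$ the expectation over sample $t$.

**Lemma 5.** For every $W\in\mathcal H$ the following hold.

(a) $c\rho^2/b\le L(W)\le C\rho^2/b$. Hence $L_r\asymp1/b$ and $L/L_r\asymp\rho^2$.

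(b) $\mathbb E|g|^{1/2}\le C\theta$ and $h\le C\theta|g|^{1/2}$. For every $s\ge0$,
$$\mathbb E\min(r,s|g|)\le Cr\theta+C\sqrt{rs}/b .$$

(c) For every $V\in\mathcal H$,
$$\mathbb P\Big(|\langle V,g\rangle|\ge c\big(|V_\perp|+|\langle V,T\rangle|/b\big)\Big)\ge c/b .$$

Parts (b) and (c) give $\mathbb E|g|^k\le C\theta$ for $1\le k\le5$. They also give
$$\frac c{b^2}\le\mathbb Eh\le C\theta^2,\qquad c\Big(\frac{P_\perp}{b}+\frac{P_\parallel}{b^3}\Big)\preceq\mathbb E[g\otimes g]\preceq C(\theta P_\perp+\theta^3P_\parallel).\tag{2}$$

### A.2 The upper bounds in Lemma 5

If $\theta\ge1/4$, all the upper bounds follow from $h\le|g|\le\sqrt2$ and $L\le Cb$. Otherwise $\omega\ge3b/4$.

The margin $d=\min_{j\ne y}d_j$ has a bounded density. Indeed it always equals one of finitely many nonzero linear forms in $x$, and $m\ge3$. For $j\neq y$,
$$q_j\le\min(1,e^{2r-\omega d_j}),\qquad-\log q_y\le\log(1+ne^{2r-\omega d}).$$
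Integrating over $d$ gives $L\le C\rho^2/b$ and $\mathbb E|g|^{1/2}\le C\theta$. The first inequality also gives $d_jq_j^{1/2}\le C\theta$. Since $q_j\le|g|$ for $j\ne y$, we get $h\le C\theta|g|^{1/2}$.

For the last bound in (b), the event $d\le2r/\omega$ has probability at most $C\theta$ and contributes at most $Cr\theta$. On its complement use $\min(r,s|g|)\le\sqrt{rs}\,|g|^{1/2}$. The integral of $|g|^{1/2}$ over that complement is at most $C/b$.

### A.3 Rigidity of the teacher

For each edge $ij$ of the teacher's polytope, choose a small closed cap in the unit sphere of $(T_i-T_j)^\perp$ on which classes $i,j$ tie and strictly beat all others. For $x_0$ in this cap put
$$x_u=x_0\cos u+\frac{T_i-T_j}{|T_i-T_j|}\sin u .$$
For $0<u\le c$, the points $x_u$ and $x_{-u}$ have labels $i$ and $j$, and margins at least $c'u$. In the coordinates $(x_0,u)$ the input density is bounded below.

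For $V\in\mathcal H$ define $p_V(x_0)=(V_i-V_j)\cdot x_0$ on each cap. This depends only on $V_\perp$. If $p_V$ vanishes on all caps, then $V_i-V_j=c_{ij}(T_i-T_j)$ on every edge. Summing around a triangular face shows that its three coefficients agree. Any two edges are linked by a chain of two-dimensional faces, so all coefficients agree. Since $V$ is centered, $V\in\mathbb RT$.

Equivalence of norms now gives $\max|p_V|\ge c|V_\perp|$. Moreover $p_V$ is $C|V_\perp|$-Lipschitz. Therefore
$$|p_V|\ge c_1|V_\perp|\quad\text{on a subset of some cap of measure at least }c.\tag{3}$$

### A.4 The lower bounds in Lemma 5

*Part (c).* Write $V=V_\perp+\xi T$ and $\varphi(x)=\langle V,g\rangle=\langle V_\perp,g\rangle-\xi h$. If $0<u\le\delta/b$, each $q_k$ changes by a factor of at most $e^{4\delta}$ between $x_u$ and $x_{-u}$.

For a small fixed $\delta$ this gives $q_i(x_u)+q_j(x_{-u})\le4/3$. At one of the two points, therefore, $1-q_y\ge1/3$ and $h\ge cu$. Integrating over $u\in[\delta/(2b),\delta/b]$ gives $\mathbb P(h\ge c_2/b)\ge c/b$. This proves (c) when $|V_\perp|\le c_2|\xi|/(4b)$, because then $|\varphi|\ge c_2|\xi|/(2b)$ on that event.

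In the remaining case normalize $|V_\perp|=1$, so that $|\xi|\le4b/c_2$. Take $x_0$ in the set (3) and $0<u\le\delta/b$, with a new small $\delta$.

If $|\xi|h(x_u)\ge3$, then $|\varphi(x_u)|\ge1$. Otherwise, since the gaps $d_k$ are Lipschitz,
$$|\xi|\,|h(x_u)-h(x_{-u})|\le C|\xi|\big(u+\delta h(x_u)\big)\le C\delta .$$
We also have $g(x_u)-g(x_{-u})=(e_j-e_i)x_0^\top+O(\delta)$. So $|\varphi(x_u)-\varphi(x_{-u})|\ge c_1-C\delta\ge c_1/2$.

Either way, $|\varphi|\ge c$ at one of the two points. Integrating over $(x_0,u)$ proves (c).

*Part (a).* By (c), $L\ge\mathbb E(1-q_y)\ge c/b$. We also have
$$L(W)\ge H(W):=\mathbb E\max_j\big[(Wx)_j-(Wx)_y\big],$$
and $H$ is continuous and positively homogeneous.

Let $|W|=1$ and apply (3) to $W$. For $|u|\le cr$, the student's gap between classes $i$ and $j$ at $x_u$ keeps its sign and has size at least $c_1r/2$. That sign is wrong on one side of the boundary, so $H(W)\ge cr^2$. Since $H(-T)>0$, continuity gives $H(W)\ge c(r+\omega_-)^2$ on the whole unit sphere. By homogeneity, $L\ge c(\rho-1)^2/b$ for all $W$. Combining the two bounds proves (a). ∎

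## Appendix B. The barriers

In this appendix $s=\|A_t\|$ and $Z=A_tg_t$.

### B.1 Separable operators move the student tangentially

**Lemma 6.** If $A_t$ is separable, then for $1\le k\le5$,
$$\mathbb E_t|Z|^k\le Cs^k\theta,\qquad\mathbb E_t|Z_\perp|^k\ge cs^k/b .$$

*Proof.* The first bound follows from Lemma 5(b).

Diagonalizing the factors writes $A_t=\sum_lR_l\otimes R_l$, where each $R_l\in\mathcal H$ has rank at most one; centering preserves this property. Let $\sigma_1$ be the largest singular value of $T$. Since $|T|=1$ and $\operatorname{rank}T\ge2$, we have $\sigma_1<1$. Then
$$\langle T,A_tT\rangle=\sum_l\langle T,R_l\rangle^2\le\sigma_1^2\operatorname{Tr}A_t .$$
Hence $\operatorname{Tr}(P_\perp A_tP_\perp)\ge(1-\sigma_1^2)s$, and some unit $v\perp T$ satisfies $|P_\perp A_tv|\ge cs$. Now $|Z_\perp|\ge|\langle A_tv,g\rangle|$, and Lemma 5(c) applies. ∎

### B.2 Proof of Theorem 1

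By Lemma 5(a), $S\asymp\sum_{t\le D}\mathbb E\rho_t^6$. Put $B=\max_{t\le D}(\mathbb Eb_t^3)^{1/3}\ge1$. We first bound the step sizes in terms of $S$, and then bound $B$.

*Step sizes.* For $k\in\{3,5\}$ and any vectors $e,z$,
$$|e-z|^k\ge|e|^k+c|z|^k-C|e|^{k-1}|z|,$$
as one checks separately for $|z|\ge4|e|$ and $|z|<4|e|$. Lemma 6 then gives
$$\mathbb E_t\Delta(r^k)\ge(cs^k-C\rho^ks)/b .$$
Next, $\Delta(br^3)=b\,\Delta(r^3)+r_{t+1}^3\Delta b$. The last term has size at most $C(r^3|Z|+|Z|^4)$, whose mean is at most $C(\rho^4s+\rho s^4)/b$. Consequently
$$\mathbb E_t\Delta(br^3+r^5)\ge cs^3-C\rho^3s+\frac{cs^5-C\rho^5s-C\rho s^4}{b}\ge c's^3-C'\rho^6 .$$
The last step uses Young's inequality and $\rho^{25/4}/b\le2\rho^6$.

Sum over $t$, and use $\mathbb E[b_Dr_D^3]\le CB\sqrt S$ and $\mathbb Er_D^5\le CS$. This yields
$$\sum_{t<D}\mathbb Es_t^3\le C(S+B\sqrt S).\tag{4}$$

*Norm growth.* In case (a) set $u=T$ and $\varepsilon=1$. In case (b) set $u=\bar A^{-1}T/\langle T,\bar A^{-1}T\rangle$. Let $X=\langle u,W\rangle$. Since $\langle u,T\rangle=1$, we have $X_+\le Cb$ and $b\le X_++C\rho$. In both cases
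$$\mathbb E_t\Delta X\le Cs\,\theta(\theta+\varepsilon).$$
In (a) this follows from Lemma 6. In (b), $\bar Au$ is a positive multiple of $T$, so $\Delta X\le Cs\big(h+(\varepsilon+1/b)|g|\big)$, and (2) applies.

Taylor's theorem gives $\Delta(X_+^3)\le3X_+^2\Delta X+C(b|Z|^2+|Z|^3)$. Hence
$$\mathbb E_t\Delta(X_+^3)\le C(s\rho^2+\varepsilon bs\rho+s^2\rho+s^3)\le C(s^3+\rho^3+\varepsilon bs\rho).$$
By Hölder's inequality and $\rho\ge1$, we have $\mathbb E[bs\rho]\le B(\mathbb Es^3+\mathbb E\rho^3)$. Summing up to any time $t\le D$ and using (4),
$$B^3\le C(S+B\sqrt S)(1+\varepsilon B).$$

Since $1+\varepsilon B\le2B$, this first gives $B\le C\sqrt S$. Substituting back gives $B^3\le CS(1+\varepsilon B)$, so
$$B\le C\big(S^{1/3}+\sqrt{\varepsilon S}\big).$$
Finally $\mathbb EL(W_D)\ge c\,\mathbb E[1/b_D]\ge c/B$. ∎

### B.3 Proof of Theorem 3

We first show that every step satisfies
$$|\langle T,Z\rangle|\le\kappa|Z_\perp|\tag{5}$$
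for a constant $\kappa$ depending only on $T$.

A Kronecker step has rank at most one, because $g$ does. So $|\langle T,Z\rangle|\le\sigma_1|Z|$ with $\sigma_1<1$, which gives (5).

For a diagonal step before centering, the entry in row $y$ of each column has sign weakly opposite to all other entries of that column. Row $y$ therefore holds a largest or smallest entry of every column, and centering preserves this. The matrices in $\mathcal H$ having such a row form a closed cone, which by assumption excludes $\pm T$. Compactness of its unit sphere gives (5).

Let $X=\omega-(\kappa+1)r$. The triangle inequality gives $\Delta r\ge|Z_\perp|-2\min(r,|Z_\perp|)$. With (5),
$$\Delta X\le-|Z_\perp|+2(\kappa+1)\min(r,s|g|).$$
Lemmas 5 and 6 then give, for every value of $s$,
$$\mathbb E_t\Delta X\le Cr\theta+\frac{C\sqrt{rs}-cs}{b}\le\frac{C\rho^2}{b}\le CL(W_t).$$
Thus $\mathbb EX_t\le C\Lambda$ for all $t\le D$.

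Also $b\le X+C\rho\le X+b/2+CL$, so $\mathbb Eb_t\le C\Lambda$. By Jensen's inequality, $\mathbb EL(W_t)\ge c/\Lambda$ for every $t\le D$. Summing over $t$ gives $\Lambda^2\ge cD$. ∎

## Appendix C. Tangential confinement

Both constructions use a restoring force and a concentration bound.

**Lemma 7.** There is a constant $r_1$ such that, whenever $X\ge0$, $b\le2(X+\rho)$ and $r\ge r_1$,
$$\langle\nabla L(W),W-XT\rangle\ge1/b .$$

*Proof.* The hypothesis gives $b\le2\rho(1+X)$. By convexity and Lemma 5(a), the left side is at least $L(W)-L(XT)\ge(c\rho^2-C\rho)/b$. ∎

**Lemma 8.** Consider times up to $D^2$.

(a) Let $\zeta_t$ be determined after step $t$, with $|\zeta_t|\le R$ and $\mathbb E_t\zeta_t^2\le Rp_t$. Here $R$ is deterministic and $p_t\ge0$ is known before step $t$. For fixed $\delta\in(0,1)$, w.o.p. every time interval $I$ satisfies
$$\Big|\sum_{t\in I}(\zeta_t-\mathbb E_t\zeta_t)\Big|\le\delta\sum_{t\in I}p_t+\frac{2R\lambda^{3/2}}\delta .$$

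(b) Let $\sigma=O(\lambda^{-2})$ be deterministic. Suppose that before a stopping time $\tau$, an adapted process $Q$ satisfies $|\Delta Q|=O(\sigma)$ and $\mathbb E_t(\Delta Q)^2=O(\sigma^2/b_t)$, and that $\mathbb E_t\Delta Q\le-\sigma/b_t$ whenever $Q_t\ge q_0$. Then w.o.p., for all $t\le\tau$,
$$Q_t\le2+\max\Big(q_0,\ Q_0-\frac\sigma2\sum_{k<t}\frac1{b_k}\Big).$$

*Proof.* For (a), let $\mu=\delta/(2R)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb E_te^{\pm\mu(\zeta_t-\mathbb E_t\zeta_t)}\le e^{\mu^2Rp_t}.$$
By Markov's inequality for the resulting supermartingales, each interval fails with probability at most $2e^{-\lambda^{3/2}}$. A union bound over intervals finishes (a).

For (b), apply (a) to $\Delta Q\,\mathbf 1_{t<\tau}$ with $p_t=\sigma/b_t$, $R=O(\sigma)$ and $\delta=1/2$. The additive error is $o(1)$. Use the interval starting just after the last time before $t$ at which $Q<q_0$, or starting at $0$ if there is no such time. ∎

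Below, increments are multiplied by the indicator of $t<\tau$ whenever part (a) is applied.

## Appendix D. The ratchet: proof of Theorem 2

Put $\varepsilon_1=\varepsilon/\lambda$ and $K=r_1+3$. Call the stretch between consecutive resets a *cycle*, and let $t_1$ be the first reset time. Up to $t_1$ the algorithm is plain SGD, so $\omega_t\ge0$ there and $|W_{t_1}|\ge\lambda$.

Let $\tau$ be the first time at which $\rho_t>K$, or at which $t\ge t_1$ and $\omega_t<\lambda/4$. The estimates below hold w.o.p. for all $t\le\tau\wedge D$.

### D.1 The tangential channel

Before $\tau$ we have $\omega\ge0$ and $|\Delta(r^2)|\le C\eta|g|$. When $r\ge r_1$, Lemma 7 with $X=\omega$ gives
$$\mathbb E_t\Delta(r^2)\le-\frac{2\eta}b+\frac{C\eta(\varepsilon+\eta)}b\le-\frac\eta b .$$
By Lemma 8(b), $r_t^2\le r_1^2+2$, so $1+r_t\le K$.

### D.2 The radial channel

Consider a cycle, or an initial part of one, and let $M$ be its final buffer before any reset. Then $|M|\le\lambda+1$. Summation by parts shows that the total displacement of $W$ is exactly
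$$-M+\frac{\varepsilon_1}2\,\Pi\Big[U\odot\Big(\eta^2\sum_kg_k\odot g_k-M\odot M\Big)\Big].\tag{6}$$
The term containing $M\odot M$ has norm at most $\varepsilon\lambda\le1$. Define
$$H_t=\eta\sum_{k<t}h_k,\qquad G_t=\varepsilon_1\eta^2\sum_{t_1\le k<t}|g_k|^2,\qquad P_t=\varepsilon_1\eta^2\sum_{t_1\le k<t}\frac1{b_k}.$$

*Resets are rare.* Let $H'$ and $G'$ be the increments of $H$ and $G$ over a completed cycle. The radial part of $M$ has size $H'$. By (6), its tangential part has size at most $2K+G'+1$. Since $|M|\ge\lambda$, we get $H'+G'\ge\lambda/2$.

At most $2(H_t+G_t)/\lambda$ cycles are therefore complete by time $t$. Taking the inner product of (6) with $T$ and summing over cycles,
$$\Big|\omega_t-H_t-\frac{\varepsilon_1\eta^2}2\sum_{t_1\le k<t}\langle T\odot U_k,\,g_k\odot g_k\rangle\Big|\le2\varepsilon(H_t+G_t)+1.\tag{7}$$

*The noise pushes outward.* For $t_1\le k<\tau$ we have $U_k=T+O(1/\lambda)$. Choose an entry $T_{ij}\ne0$. Then $g_{ij}=\langle\Pi(e_ie_j^\top),g\rangle$. The matrix $\Pi(e_ie_j^\top)$ has rank one, so it is not a multiple of $T$. Lemma 5(c) gives $\mathbb Eg_{ij}^2\ge c/b$. As $\mathbb E|g|^2\le C/b$ before $\tau$,
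$$\mathbb E_k\langle T\odot U_k,\,g_k\odot g_k\rangle\ge\frac c{b_k}-\frac C{\lambda b_k}\ge\frac{c'}{b_k}.$$

By Lemma 8(a), the sum in (7), with its prefactor, lies between $cP_t-o(1)$ and $CP_t+o(1)$. Likewise $G_t\le CP_t+o(1)$. Since $\varepsilon\le1/\lambda$,
$$\tfrac12H_t+cP_t-2\le\omega_t\le2H_t+CP_t+2.\tag{8}$$

For $t\ge t_1$ we have $H_t\ge H_{t_1}=\omega_{t_1}\ge\lambda-K$. So (8) gives $\omega_t\ge\lambda/3$. Together with Section D.1, this shows that $\tau>D$ w.o.p.

### D.3 The loss

By (8), $b_t\asymp1+H_t+P_t$. The right side is nondecreasing, so $b_k\le Cb_t$ for $k\le t$. By (2) and Lemma 8(a),
$$H_t\ge c\eta\sum_{k<t}b_k^{-2}-1 .$$
For $k<t_1$ we have $b_k\le1+\lambda$, and hence $\varepsilon_1\eta^2/b_k\le\eta/b_k^2$. Therefore
$$b_t\ge c\sum_{k<t}\Big(\frac\eta{b_k^2}+\frac{\varepsilon_1\eta^2}{b_k}\Big)\ge c't\Big(\frac\eta{b_t^2}+\frac{\varepsilon_1\eta^2}{b_t}\Big).$$
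It follows that $b_t\ge c\big((t/\lambda^2)^{1/3}+(\varepsilon t/\lambda^5)^{1/2}\big)$. Lemma 5(a) and $\rho_t\le K$ give the stated loss.

On the failure event, $b_t$, $\rho_t$ and $L(W_t)$ are still bounded by a fixed power of $D$. So the bound also holds in expectation, and $S=O(D)$. ∎

## Appendix E. Full-matrix dynamics: proof of Theorem 4

We will choose a large constant $K$, then a constant $K'$ depending on $K$. In this appendix $c$, $C$ and numbered constants are independent of $K$ and $K'$. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ may depend on both.

### E.1 One block

Index time from the start of a block. Call that start *regular* if $(W,V)=(0,I)$, or if
$$\omega>0,\qquad b_0\ge\sqrt\lambda,\qquad r^2\le C_2K^a,$$
and, for some $v,w$ with $vb_0,\ wb_0^3\in[1/K',K']$,
$$c_3(vP_\perp+wP_\parallel)\preceq V\preceq C_3(KvP_\perp+K^3wP_\parallel).\tag{9}$$
The constants $c_3\le1\le C_3$ come from (2), and $C_2$ is fixed below. The start $(0,I)$ satisfies (9) with $v=w=1$.

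**Lemma 9.** Consider a block with a regular start, rate $\eta$ and length $N\le D^2$. Put $\Gamma=\eta Nb_0^{3a}$ and $b_*=(b_0^3+\Gamma)^{1/3}$. Assume
$$\eta b_0^a\le\lambda^{-2},\qquad\eta b_0^aN\ge\lambda b_*,\qquad b_*\ge\lambda^{2/3}.\tag{10}$$
Then w.o.p., uniformly over such starts, $\rho_t\le K$ and $b_t\ge b_0/2$ throughout the block, the next start is regular, and
$$b_N\asymp b_*,\qquad b_N^3-b_0^3=\Theta(\Gamma)+O(b_*^{2+a}).$$

*Proof.* Note that (10) implies $N\ge\lambda^3b_*$.

*Adapted coordinates.* Put $M=(V/v)^a$, $\sigma=\eta v^{-a}\asymp\eta b_0^a$ and $\kappa=(v/w)^a\asymp b_0^{2a}$. Then $A=\sigma M^{-1}$. The Löwner–Heinz theorem states that $0\preceq V_1\preceq V_2$ implies $V_1^a\preceq V_2^a$ for $0\le a\le1$. Applied to (9), it gives
$$c(P_\perp+\kappa^{-1}P_\parallel)\preceq M\preceq C(K^aP_\perp+K^{3a}\kappa^{-1}P_\parallel).$$
Define
$$\mu=\langle T,MT\rangle\asymp\kappa^{-1},\quad X=\langle T,MW\rangle/\mu,\quad F=W-XT,\quad Q=\langle F,MF\rangle .$$
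The point $XT$ is the $M$-orthogonal projection of $W$ onto $\mathbb RT$. Comparing it with $\omega T$ gives the upper bound in
$$c\big(r^2+(\omega-X)^2/\kappa\big)\le Q\le CK^ar^2.\tag{11}$$
The update gives $\Delta X=\sigma h/\mu\ge0$, so $X$ never decreases.

In the first block $X=\omega\ge0$. In later blocks $X_t\ge X_0=b_0-O(b_0^a)$, and $b_0^a=o(b_0)$. So at any time with $r_t\le K-1$, (11) gives
$$\begin{gathered}\omega\ge0,\qquad X\ge0,\qquad\rho\le K,\\ b=1+X+O(b_0^a),\qquad b_0/2\le b\le2(X+\rho),\qquad 1/K\le(1+X)/b\le2.\end{gathered}\tag{12}$$
Let $\tau$ be the first time that $r_t>K-1$ or $b_t>\lambda b_*$.

*The tangential channel.* Since $F$ is $M$-orthogonal to $T$,
$$\Delta Q=-2\sigma\langle F,g\rangle+\chi,\qquad0\le\chi\le\sigma^2\langle g,M^{-1}g\rangle .$$
Before $\tau$ we have $\kappa\lesssim b^2$ and $h^2\lesssim|g|/b^2$. Hence
$$\langle g,M^{-1}g\rangle\lesssim|g|^2+\kappa h^2\lesssim|g| .$$
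By Cauchy–Schwarz and (11), $|\langle F,g\rangle|\lesssim|g|^{1/2}$. So $|\Delta Q|\lesssim\sigma$ and $\mathbb E_t(\Delta Q)^2\lesssim\sigma^2/b$.

Let $q_0=CK^ar_1^2$, with $C$ as in (11). If $Q\ge q_0$ then $r\ge r_1$, and Lemma 7 gives
$$\mathbb E_t\Delta Q\le-2\sigma/b+O(\sigma^2/b)\le-\sigma/b .$$
Fix $C_2$, independent of $K$, so that $Q\le q_0+2$ implies $r^2\le C_2K^a$. A regular start has $Q_0\le CC_2K^{2a}$. Lemma 8(b) and (11) then give
$$r_t^2\le C(1+C_2)K^{2a}\qquad(t\le\tau\wedge N).$$
Because $a<1$, we can fix $K$ so that the right side is below $(K-1)^2$.

*The radial channel.* Let $Y=(1+X)^3$ and $\gamma=\sigma/\mu\asymp\Gamma/N$. Before $\tau$, $\Delta X\lesssim\sigma\kappa/b=o(b)$. So $\Delta Y$ lies between $3(1+X)^2\gamma h$ and $7(1+X)^2\gamma h$.

By (2) and (12), $\mathbb E_t\Delta Y/\gamma$ lies between two positive constants that depend on $K$ but not on $K'$. Also $0\le\Delta Y\lesssim\gamma\lambda b_*$. Apply Lemma 8(a) with $p_t=\mathbb E_t\Delta Y$. Its additive error is $O(\gamma\lambda^{5/2}b_*)=o(\Gamma)$, so
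$$c_K\gamma t-o(\Gamma)\le Y_t-Y_0\le C_K\gamma t+o(\Gamma)\qquad(t\le\tau\wedge N).\tag{13}$$
In particular $b_t\lesssim b_*$. Neither stopping condition occurs, so $\tau>N$. The two estimates for $b_N$ follow from (12) and (13).

*The next start.* We have $b_N\gtrsim\lambda^{2/3}$, so $b_N\ge\sqrt\lambda$. By (10), $\sigma\sum_{t<N}1/b_t\gtrsim\lambda$. Lemma 8(b) therefore gives $Q_N\le q_0+2$, and hence $r_N^2\le C_2K^a$.

On the second half of the block, (12) and (13) show that $b_t\asymp b_*$. They also bound $b_t/b_N$ above and below by constants independent of $K'$, because the same $\gamma$ appears on both sides of (13). Let $v'$ and $w'$ be the averages of $b_t^{-1}$ and $b_t^{-3}$ over this half. We can then fix $K'$ so that $v'b_N$ and $w'b_N^3$ lie in $[1/K',K']$.

It remains to compare the empirical second moment with the average of its conditional means. Put $\tilde g=P_\perp g+b_*P_\parallel g$. Restrict to second-half steps at which $\rho_t\le K$ and $b_t\asymp b_*$, with the constants just obtained. This condition is known before each step, and w.o.p. it excludes none of them.

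On these steps $|\tilde g|^2\lesssim|g|$. Each entry of $\tilde g\otimes\tilde g$ is thus $O(1)$, with conditional second moment $O(1/b_*)$. By Lemma 8(a), the empirical average differs from the average of conditional means by
$$O\big(\delta/b_*+\lambda^{3/2}/(\delta N)\big).$$
By (2), the average of conditional means has least eigenvalue $\gtrsim1/b_*$. For a small fixed $\delta$, the two averages are therefore within a factor of two in the semidefinite order.

Undoing the rescaling and using (2) gives (9) with $v',w'$. The added $D^{-6}I$ is negligible, since $v'\ge w'\gtrsim b_*^{-3}\ge\lambda^9D^{-6}$. ∎

### E.2 Constant learning rate

Let $J=\lceil\lambda\rceil$, $H=\eta D/J$ and $B=(\eta D)^{1/(3-3a)}$. The range of $\eta$ gives $H\ge D^\delta/J$ and $\eta B^a\le\lambda^{-3}$. Let $y_j$ be the value of $b^3$ after $j$ blocks, so $y_0=1$.

Suppose inductively that the next block starts regularly and that $y_j\le\lambda B^3$. Then
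$$\Gamma\asymp Hy_j^a,\qquad y_j^{1-a}\le\lambda JH,\qquad H\lesssim b_*^3\lesssim\lambda^2\Gamma .$$
The first condition in (10) holds because $\eta b_0^a\le\lambda^{-3+a/3}$. The second holds because $\eta b_0^aN\asymp Hb_0^a$, while $b_*\lesssim(\lambda^2H)^{1/3}b_0^a$. The third holds because $b_*\gtrsim H^{1/3}$.

Moreover $b_*^{2+a}\lesssim\lambda^2\Gamma b_*^{a-1}=o(\Gamma)$. Lemma 9 therefore gives
$$y_{j+1}-y_j\asymp Hy_j^a.\tag{14}$$
Summing over the blocks so far, $y_{j+1}\le1+O(JHy_{j+1}^a)$. Hence $y_{j+1}\lesssim(JH)^{1/(1-a)}=B^3$, which closes the induction.

For the lower bound, iterating (14) gives $y_j\gtrsim H^{(1-a^j)/(1-a)}$. For $j\ge J/2$ we have $a^j\log H\to0$, so $y_j^{1-a}\gtrsim H$. For these $j$, (14) implies $y_{j+1}\asymp y_j$, and hence
$$y_{j+1}^{1-a}-y_j^{1-a}\gtrsim H .$$
Summing over them gives $y_J\gtrsim B^3$. Thus $b_D\asymp B$ and $\rho_D\le K$. Lemma 5(a) gives $L(W_D)\asymp1/B$, which is part (a).

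### E.3 Growing blocks

With the choices in part (b), $\lambda^2b_0^3\le\Gamma\le2\lambda^2b_0^3$. So $b_*\asymp\lambda^{2/3}b_0$, and (10) holds.

By Lemma 9, each block multiplies $b$ by $\Theta(\lambda^{2/3})$. Successive block lengths therefore grow by a factor between $2$ and $O(\lambda^2)$. Every block that begins before time $D$ has length at most $D^2$, and for the analysis we let the last one finish.

A time $t$ in a block with initial value $b_0$ satisfies $t\lesssim\lambda^4b_0^{3-2a}$. Hence
$$L(W_t)\lesssim1/b_0\lesssim(\lambda^4/t)^{1/(3-2a)} .$$

In both runs $\|A_t\|\le D^6$, so $b_t$, $\rho_t$ and $L(W_t)$ are always bounded by a fixed power of $D$. The failure event thus contributes $o(1)$ to $S$ and to $\Lambda$. This gives $S=O(D)$ for both runs, and summing the last display gives the bound on $\Lambda$. ∎
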